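# Undecidability and finite tests for large classes of facet defining inequalities of the weak order polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facets of the weak order polytope are often presented in large classes. A digraph with arcs of weight $\pm1$ is given, some of its nodes stand for groups of interchangeable alternatives, and the resulting inequality is shown to be facet defining for all values of the size parameters. This paper proves that statements of this form are undecidable. From any integer polynomial $Q$ we construct a class, with coefficients in $\{-1,0,1\}$ and group sizes affine in the parameters $t$, whose member at $t$ is facet defining exactly when $Q(t)\ne0$. For classes with a single group of interchangeable alternatives, we show that one value of the group size, linear in the number of remaining alternatives, decides all larger values. We also classify the one-group classes with two fixed alternatives and prove two conjectures of Escobedo and Yasmin.

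## 1. Introduction

The weak order polytope $P^n_{\mathrm{WO}}$ is the convex hull of the rankings of $n$ alternatives with ties allowed. Its facet defining inequalities (FDIs) serve as cutting planes in consensus ranking and as testable constraints in models of transitive choice. Complete lists are available only for $n\le5$ (Fiorini and Fishburn, 2004; Regenwetter and Davis-Stober, 2012). Beyond that range, knowledge of the polytope is organized into infinite classes, such as those of Doignon and Fiorini (2001).

Escobedo and Yasmin (2020) proposed a systematic source of such classes. They describe an inequality by a digraph on a few *fixed* alternatives and a growing group of interchangeable *unfixed* alternatives. They proved that five such classes consist of FDIs for every $n\ge4$, using tailored constructions that reduce the question to the integer roots of a symbolic determinant. They verified eight further classes for $5\le n\le10$ and conjectured that these define facets for all $n\ge5$. They also conjectured that large classes exist for every number of fixed alternatives. Their work raises a general question: can the passage from finitely many sizes to all sizes be automated?

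Earlier hardness results do not answer this question. Recognizing a single FDI can be hard (Papadimitriou and Wolfe, 1988), and even the FDIs of $P^n_{\mathrm{WO}}$ with coefficients in $\{-1,0,1\}$ are intricate (Doignon and Rexhep, 2016). Each instance, however, is a finite computation. Hilbert's tenth problem has been used to show that the *validity* of inequalities in all dimensions is undecidable, for graph homomorphism densities (Hatami and Norine, 2011) and for symmetric functions (Debus and Schabert, 2026). Our inequalities are linear, always valid, and always attained, so only the dimension of the face is in question. We know of no earlier undecidability result of this kind for a polytope of combinatorial optimization.

This paper makes three contributions. First, we construct a digraph inequality that is an FDI exactly when a matrix formed from its group sizes has the right kernel (Theorem 2). Hence the exceptional set of a large class can be the solution set of any Diophantine equation (Theorem 3), and no algorithm decides whether all members of a class are FDIs (Corollary 1). Second, the one-group setting does admit a finite test. With $k$ fixed alternatives and coefficients in $\{-1,0,1\}$, a class defines a facet for one $n\ge11k$ if and only if it does so for all $n\ge11k$ (Theorem 4). Third, we classify the case $k=2$ with arbitrary coefficients (Theorem 5) and prove both conjectures (Theorem 6).

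The construction borrows from two known families: the fence inequalities of the linear ordering polytope (Grötschel, Jünger and Reinelt, 1985; Cohen and Falmagne, 1990) and the 2-partition inequalities of Grötschel and Wakabayashi (1990). Writing a slack as a sum of binomial coefficients is the usual device for hypermetric inequalities (Deza and Laurent, 1997). Encoding a polynomial by a matrix with affine entries goes back to Valiant (1979).

Section 2 fixes the notation. Section 3 constructs the valid inequalities (VIs). Section 4 computes the dimension of their faces and proves undecidability. Section 5 treats classes with one unfixed group, and Section 6 states two open conjectures.

## 2. Notation, Definitions, and Background

Let $N$ be a set of $n$ alternatives and let $\mathbb N=\{0,1,2,\dots\}$. A *weak order* on $N$ is a reflexive, transitive, and total relation $\succeq$. We write $\succ$ for its strict part and $\approx$ for its ties. Its tie classes are called *buckets*, and we list them from best to worst as $B_1|B_2|\cdots$. Its characteristic vector has $x_{uu'}=1$ if $u\succeq u'$ and $x_{uu'}=0$ otherwise, for $u\neq u'$. The convex hull of these vectors is $P^n_{\mathrm{WO}}$. Reversing all rankings is a symmetry of this polytope.

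Square brackets denote indicators. For distinct alternatives they are affine functions of $x$:
$$[u\succeq u']=x_{uu'},\qquad [u\succ u']=1-x_{u'u},\qquad [u\approx u']=x_{uu'}+x_{u'u}-1 .$$
A bucket may replace an alternative inside a bracket. We put $\binom y2=y(y-1)/2$, which is nonnegative for every integer $y$.

A weak order is *tight* for a VI if it satisfies the VI with equality. The polytope is full-dimensional (Fiorini and Fishburn, 2004). Therefore the codimension of a nonempty face equals the dimension of the space of linear functions that are constant on its tight orders. We ignore additive constants when discussing such functions.

**Definition 1.** A *template* with parameters $t\in\mathbb N^r$ consists of a finite set of nodes, an integer $\pi_{ab}$ for each ordered pair of nodes (including $a=b$), and a size
$$m_a(t)=m_{a0}+m_{a1}t_1+\dots+m_{ar}t_r$$
for each node, where $m_{ai}\in\mathbb N$ and $m_{a0}\ge1$. It is *ternary* if every $\pi_{ab}$ lies in $\{-1,0,1\}$. A node of constant size 1 is a *fixed* alternative.

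**Definition 2.** The *member* $I(t)$ of a template is the following VI. Replace each node $a$ by a group of $m_a(t)$ alternatives. Give $x_{uu'}$ the coefficient $\pi_{ab}$ when $u$ is in group $a$ and $u'$ is in group $b$. The right-hand side is the maximum of this linear function over $P^n_{\mathrm{WO}}$.

**Example 1.** The class T1 of Escobedo and Yasmin has one fixed alternative $i$ and one group $J$ of size $t+3$, with $\pi_{iJ}=\pi_{Ji}=1$ and $\pi_{JJ}=-1$.

We use the following form of the negative solution of Hilbert's tenth problem.

**Lemma 1 (Matiyasevich, 1970; Jones, 1982).** *For every recursively enumerable set $E\subseteq\mathbb N$ there is an integer polynomial $Q$ such that $a\in E$ if and only if $Q(a,t)=0$ for some $t\in\mathbb N^9$.*

## 3. Constructing the Valid Inequalities

We name the alternatives after the roles in an election. Fix $p\ge1$ and $q\ge2$. The set $C$ of *candidates* is a union of $q$ disjoint, cyclically ordered *triples*. The successor $c^+$ and the predecessor $c^-$ of a candidate $c$ are its *rivals*.

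The other alternatives form $p$ disjoint *parties*. Party $v$ consists of:

- a *chair* $e_v$;
- a *leader* $\ell_{vc}$ for each $c\in C$;
- a group $G_{vc}$ of $m_{vc}\ge8$ *voters* for each $c\in C$.

Put $G_v=\bigcup_cG_{vc}$. For an alternative or bucket $u$, define
$$g_c(u)=[c\succeq u]-[c^+\succ u]-[c^-\succ u],\qquad f_c(u)=[u\succ c]+[c^+\succ u].$$
The contribution of party $v$ is
$$F_v=\sum_{c\in C}\Big(f_c(\ell_{vc})-[\ell_{vc}\approx e_v]+\sum_{j\in G_{vc}}\big(g_c(j)+[j\approx \ell_{vc}]+[j\approx e_v]\big)\Big)-\sum_{\{j,j'\}\subseteq G_v}[j\approx j'].$$
Let $\Omega_c=\sum_v(m_{vc}-1)$, and let $\Omega_T=\max_{c\in T}\Omega_c$ for each triple $T$. The *election inequality* is
$$\sum_vF_v\le p(6q+1)+\sum_T\Omega_T. \tag{1}$$
Each pair of alternatives occurs in at most one bracket. Thus the coefficients of (1) lie in $\{-1,0,1\}$. They are uniform on each group $G_{vc}$ and do not depend on the sizes.

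To describe the tight orders, call $c$ a *winner* if it is strictly above both rivals, and let $w_c\in\{0,1\}$ indicate this. For a bucket $B$ put
$$h_c=w_c-g_c(B),\qquad d_c=2-w_c-f_c(B).$$
Then
$$h_c\ge-1,\qquad d_c\ge0,\qquad h_c+d_c=1+[c^-\succ B]. \tag{2}$$
The second relation holds because $f_c(B)=2$ forces $c^+\succ c$.

For a party $v$, let $\nu_c=|B\cap G_{vc}|$, $\epsilon_c=[\ell_{vc}\in B]$, and $\eta=[e_v\in B]$. With $\nu=\sum_c\nu_c$ and $\epsilon=\sum_c\epsilon_c$, define the *cost*
$$s_v(B)=\sum_{c\in C}(\nu_ch_c+\epsilon_cd_c-\epsilon_c\nu_c)+\binom\nu2+\eta(1+\epsilon-\nu). \tag{3}$$
Summing (3) over the buckets gives
$$F_v=6q+1+\sum_{c\in C}(m_{vc}-1)w_c-\sum_Bs_v(B). \tag{4}$$

**Definition 3.** A weak order on a set $Y$ with $C\subseteq Y\subseteq N$ is *admissible* if every triple has a winner and $s_v(B)=0$ for all parties $v$ and buckets $B$.

**Theorem 1 (Election VI).** *Inequality (1) is valid. Its tight orders are the admissible weak orders on $N$ in which the winner $c$ of each triple $T$ satisfies $\Omega_c=\Omega_T$.*

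**Proof.** By (4), the slack of (1) is
$$\sum_T\Big(\Omega_T-\sum_{c\in T}\Omega_cw_c\Big)+\sum_v\sum_Bs_v(B). \tag{5}$$
Call a bucket *bad* if $h_c=-1$ for some $c$.

Suppose first that $B$ is not bad. We show that $s_v(B)\ge0$. A term of the first sum in (3) is nonnegative when $\epsilon_c\nu_c=0$. Otherwise it is at least $h_c+d_c-\nu_c\ge1-\nu_c$. If $\epsilon_c\nu_c=0$ for all $c$, then
$$s_v(B)\ge\binom\nu2+\eta(1-\nu)=\binom{\nu-\eta}2\ge0.$$
If not, the first sum is at least $1-\nu$ and $\epsilon\ge1$, so
$$s_v(B)\ge1-\nu+\binom\nu2+\eta(2-\nu)=\binom{\nu-1-\eta}2\ge0.$$

Now suppose that $B$ is bad, so $g_c(B)=1$ and $w_c=0$ for some $c$. Then $c\succeq B\succeq c^{\pm}$, and $c$ is tied with a rival. Hence the triple of $c$ has no winner, and $B$ is the highest bucket meeting it. There are therefore at most as many bad buckets as triples without a winner. By (2), every bucket satisfies $s_v(B)\ge\binom\nu2-3\nu\ge-6$.

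Thus a bad bucket contributes at least $-6p$ to (5), whereas a triple without a winner contributes $\Omega_T\ge7p$. So (5) is positive if some triple has no winner. Otherwise all its terms are nonnegative, and both claims follow. $\square$

Table 1 lists the ranking structures that we will use. Each row follows by substitution in (3), using (2).

**Table 1.** Contents of a bucket $B$ within party $v$ that have cost zero. Here $e=e_v$, $\ell=\ell_{vc}$, and $j,j'\in G_{vc}$.

| | Members of party $v$ in $B$ | Condition |
|---|---|---|
| #1 | $\{j\}$ or $\{e,j\}$ | $h_c=0$ |
| #2 | $\{e,j,j''\}$ with $j''\in G_{vc'}$, for any $c'$ | $h_c=h_{c'}=0$ |
| #3 | $\{\ell,j\}$ | $B\succeq c^-$ |
| #4 | $\{\ell,j,j'\}$ or $\{e,\ell,j,j'\}$ | $h_c=0,\ d_c=1$ |
| #5 | $\{\ell\}\cup A$, where $A$ is empty or has cost zero, and avoids $e$ and $G_{vc}$ | $d_c=0$ |

Three positions occur repeatedly. If $B$ is above the whole triple of $c$, then $(h_c,d_c)=(w_c,1-w_c)$. If $B$ contains the winner of that triple, then $(h_c,d_c)=(0,1)$. The latter also holds if $c$ wins and $B$ lies strictly between $c$ and both rivals.

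## 4. Constructing the Facet Defining Inequalities

### 4.1. Building Block Procedures

The next two lemmas reduce the facet proof to comparisons among a few alternatives.

**Lemma 2 (Completion).** *An admissible weak order containing at most two voters extends to an admissible weak order on $N$ by inserting new buckets. These are placed at the top and, for each triple, at any one prescribed place strictly between the winner and its rivals.*

**Proof.** Use the following procedure.

1. Pair each missing leader $\ell_{vc}$ with a missing voter of $G_{vc}$, and put the pair at the top as a new bucket.
2. Pair each missing chair with an unused missing voter of its party. Make all remaining voters singletons.
3. Insert each set from step 2 as a new bucket. If its voter belongs to $G_{vc}$, put it at the prescribed place when $c$ wins, and at the top otherwise.

There are enough voters because $m_{vc}\ge8$. The new buckets have structure #3 or #1, and the costs of the old buckets do not change. $\square$

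In particular, every choice of winners occurs in an admissible order on $N$, and the right-hand side of (1) is attained.

Any linear function can be written, up to a constant, as $\gamma=\sum_{u\ne u'}\gamma_{uu'}[u\succ u']$. Call it *winner-determined* if it takes equal values on admissible orders on $N$ that have the same winners.

**Lemma 3 (Local comparison).** *Let $\gamma$ be winner-determined, and let $Z\subseteq N$ contain at most two voters. Consider two admissible weak orders on $C\cup Z$ in which $Z$ is a union of consecutive buckets and which differ only within $Z$. Suppose that $Z$ contains no winner together with one of its rivals. Then $\sum_{u,u'\in Z}\gamma_{uu'}[u\succ u']$ is the same in both orders.*

**Proof.** The two orders have the same winners. Complete both in the same way by Lemma 2. Prescribe the place immediately after the winner if it is outside $Z$, and immediately after $Z$ otherwise. The completed orders differ only on pairs within $Z$. $\square$

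The *merge test* $A|A'$ applies Lemma 3 to the two buckets $A|A'$ and the single bucket $Z=A\cup A'$. It yields
$$\gamma(A,A'):=\sum_{u\in A,\,u'\in A'}\gamma_{uu'}=0.$$
Unless stated otherwise, the candidates outside $Z$ are strictly ordered below $Z$.

### 4.2. Facet Characterization and Proof

Let $\mathcal X\subseteq\mathbb R^p$ be the solution space of
$$\sum_vm_{vc}X_v=\sum_vm_{vc^+}X_v\qquad(c\in C). \tag{6}$$

**Theorem 2 (Election FDI).** *If $\mathbf 1\notin\mathcal X$, then (1) is not an FDI. If $\mathbf 1\in\mathcal X$, then its face has codimension $\dim\mathcal X$. Hence (1) is an FDI if and only if $\mathcal X=\mathbb R\mathbf 1$.*

**Proof.** If $\mathbf 1\notin\mathcal X$, some candidate $c$ of a triple $T$ has $\Omega_c<\Omega_T$. It never wins in a tight order, so $[c^+\approx c^-]=0$ on the face. This equation is independent of (1), so the face is not a facet.

Assume now that $\mathbf 1\in\mathcal X$. The tight orders are then exactly the admissible orders on $N$. By (4), each $F_v$ is winner-determined. Since all choices of winners occur, (4) also shows that $\sum_vX_vF_v$ is constant on the face exactly when $X\in\mathcal X$. The functions $F_v$ have disjoint nonempty supports. It therefore suffices to show that every linear function $\delta$ that is constant on the face is a combination of them.

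Choose $X$ so that $\gamma=\delta-\sum_vX_vF_v$ has $\gamma_{jj'}=0$ for one ordered pair of voters in each party. Then $\gamma$ is winner-determined. We prove that all its coefficients vanish.

*Step 1: two candidates.* The merge test $c|c'$ gives $\gamma_{cc'}=0$. If $c$ and $c'$ are rivals, place the third member of their triple above $Z$.

*Step 2: different parties, and candidates of other triples.* Call the sets $\{j\}$, $\{e_v,j\}$, and $\{\ell_{vc},j\}$, with $j\in G_{vc}$, *basic* for $(v,c)$. Structures #1–#4 are available when the relevant triples lie below $Z$ and the relevant candidates lose. Any two candidates can be made to lose simultaneously.

Merge tests therefore give $\gamma(A,A')=0$ for basic sets from different parties. The indicator vectors of the basic sets of a party span the unit vectors of all its members. Hence every coefficient between different parties vanishes.

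Similarly, $\gamma(A,c')=\gamma(c',A)=0$ when $A$ is basic for $(v,c)$ and $c'$ lies outside the triple of $c$. So $e_v$, $\ell_{vc}$, and the members of $G_{vc}$ have zero coefficients with every such $c'$. Since $q\ge2$, the chair has zero coefficients with all candidates.

*Step 3: one party.* Fix $v$ and write $e=e_v$. For distinct $j,j'\in G_v$, let their candidates lose. The merge tests $\{e,j\}|j'$ and $j|\{e,j'\}$ use #1 and #2 and give
$$\gamma_{jj'}=-\gamma_{ej'}=-\gamma_{je}.$$
Thus $\gamma_{jj'}$ depends only on $j'$, and also only on $j$. As $|G_v|\ge3$, it is constant, and it is zero by the choice of $X$. The coefficients between chair and voters vanish as well.

Next let $\ell=\ell_{vc}$ and $j,j'\in G_{vc}$, with $c$ losing. By #1, #3, and #4, the tests $\{\ell,j\}|j'$ and $j'|\{\ell,j\}$ give $\gamma_{\ell j'}=\gamma_{j'\ell}=0$. The tests $\{\ell,j\}|\{e,j'\}$ and $\{e,j'\}|\{\ell,j\}$ then give $\gamma_{\ell e}=\gamma_{e\ell}=0$.

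Finally take $c'\ne c$ and $j''\in G_{vc'}$. Let $c$ win and $c'$ lose, so that $d_c=0$ and $h_{c'}=0$ throughout $Z$. By #5, the tests $\ell|A$ and $A|\ell$ apply to $A=\{j''\}$ and to $A=\{\ell_{vc'},j''\}$. Hence $\ell$ has zero coefficients with $j''$ and with $\ell_{vc'}$.

*Step 4: voters and leaders with their own triple.* Fix $j\in G_{vc}$ and $\ell=\ell_{vc}$. The test $c|j$ gives $\gamma_{cj}=0$. By #1, #3, and #5, the four arrangements
$$\{c,\ell,j\},\qquad c|\{\ell,j\},\qquad \{\ell,j\}|c,\qquad \ell|c|j$$
are admissible. Lemma 3 gives
$$0=\gamma_{c\ell}+\gamma_{cj}=\gamma_{\ell c}+\gamma_{jc}=\gamma_{\ell c}+\gamma_{\ell j}+\gamma_{cj}.$$
Therefore $\gamma_{c\ell}=\gamma_{\ell c}=\gamma_{jc}=0$.

Let $c'$ be either rival of $c$, and let $c''$ be the other. The test $j|c'$ gives $\gamma_{jc'}=0$. In the arrangement $c'|c|j|c''$, the bucket of $j$ has $h_c=0$. Append the other candidates, complete by Lemma 2, and then move $j$ to the top. Both orders are admissible and have the same winners. The only affected coefficient not yet known to vanish is $\gamma_{c'j}$, so it is zero.

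The tests $\{\ell,j\}|c^+$ and $c^+|\{\ell,j\}$ use #3 and give $\gamma_{\ell c^+}=\gamma_{c^+\ell}=0$. Lastly, place $c|c^+$ above $Z=\{\ell,c^-\}$. Then $d_c=0$ throughout $Z$, so the tests $\ell|c^-$ and $c^-|\ell$ give $\gamma_{\ell c^-}=\gamma_{c^-\ell}=0$.

These steps cover all ordered pairs, so $\gamma=0$. $\square$

### 4.3. Encoding Diophantine Equations

**Theorem 3 (Universality).** *From any $Q\in\mathbb Z[t_1,\dots,t_r]$ one can compute a ternary template such that, for every $t\in\mathbb N^r$,*
$$I(t)\text{ is an FDI}\iff Q(t)\ne0.$$
*When $Q(t)=0$, the face has codimension two. The right-hand side of $I(t)$ is a computable polynomial in $t$ of degree at most two.*

**Proof.** Let $M$ consist of the monomial $1$ and all monomial divisors of the monomials of $Q$, and write $Q=\sum_{\mu\in M}Q_\mu\mu$. Introduce an unknown $Y_\mu$ for each $\mu\in M$. For each $\mu\ne1$, choose a variable $t_i$ dividing $\mu$, and impose
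$$Y_\mu=t_iY_{\mu/t_i}\quad(\mu\ne1),\qquad\sum_{\mu\in M}Q_\mu Y_\mu=0. \tag{7}$$
For fixed $t$, the first equations say that $Y_\mu=\mu(t)Y_1$, and the last says that $Q(t)Y_1=0$. The solution space therefore has dimension one if $Q(t)=0$, and dimension zero otherwise.

Take one party for each $\mu\in M$ and an extra party $*$. Substitute $Y_\mu=X_\mu-X_*$ in (7), and move negative terms to the other side. Each equation becomes
$$\sum_v\alpha_v(t)X_v=\sum_v\beta_v(t)X_v,$$
where $\alpha_v$ and $\beta_v$ are affine functions with coefficients in $\mathbb N$. For each equation create a triple $\{c,c^+,c^-\}$, and set
$$m_{vc}=8+\alpha_v(t),\qquad m_{vc^+}=m_{vc^-}=8+\beta_v(t).$$
Repeat an equation if necessary so that $q\ge2$.

System (6) is now equivalent to the substituted system. Its solution space always contains $\mathbf 1$. It has dimension two if $Q(t)=0$, and dimension one otherwise, so Theorem 2 applies. Finally, the right-hand side of (1) is affine in $t$, and the constants arising from the brackets have degree at most two. $\square$

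**Example 2.** The equation $Y_t=tY_1$ becomes $tX_*+X_t=X_*+tX_1$. In its triple, the parties $*,1,t$ have groups of sizes $8+t,\,8,\,9$ for one candidate and $9,\,8+t,\,8$ for each rival.

**Corollary 1 (Undecidability).**

(a) *No algorithm decides whether all members of a ternary template are FDIs. This remains true for one fixed set of nodes and coefficients, with nine parameters and only the size functions as input.*

(b) *No algorithm decides whether $I(t)$ is an FDI whenever all the parameters are sufficiently large.*

(c) *Every finite subset of $\mathbb N$ is the exact set of non-facet members of some ternary template with one parameter.*

**Proof.** For (a), apply Lemma 1 to an undecidable recursively enumerable set $E$, and apply Theorem 3 to the resulting $Q(a,t)$. Substituting a value for $a$ changes only the size functions. All members are then FDIs exactly when $a\notin E$.

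For (b), first replace each $t_i$ in $Q(a,t)$ by $\sum_{l=1}^4(t_{il}-t_0)^2$. By the four-square theorem, the new polynomial has zeros with all parameters arbitrarily large if $a\in E$. It has no zeros otherwise.

For (c), take $Q(t)$ to be the product of the factors $t-a$ over the given set. $\square$

Each individual member can be tested by a finite computation. Hence no computable function of the template bounds the smallest parameter value at which a class fails.

## 5. Testing Classes with One Unfixed Group

Let $K$ be a set of $k\ge1$ fixed alternatives, and let $J$ be a single group of size $m$. Let $I_m$ be the member with left-hand side
$$\sum_{i\ne i'\in K}\pi_{ii'}x_{ii'}+\sum_{i\in K,\,j\in J}(a_ix_{ij}+b_ix_{ji})-\kappa\sum_{j\ne j'\in J}x_{jj'}. \tag{8}$$
We assume that the $a_i$, $b_i$, and $\kappa$ are not all zero.

### 5.1. A Finite Test

**Theorem 4 (Finite test).** *Let the coefficients of (8) be integers of absolute value at most $\Delta$, and put $m_0=10k\Delta^2$. If $I_m$ is an FDI for one $m\ge m_0$, then it is an FDI for all $m\ge m_0$. In that case $\kappa>0$, and the numbers $a_i-b_i$ are all nonnegative or all nonpositive.*

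**Proof.** A *position function* is an expression
$$\psi(j)=\sum_{i\in K}\big(\alpha_i(x_{ij}-1)+\beta_ix_{ji}\big).$$
It vanishes when $j$ is below all of $K$. Let $\phi$ be the position function with coefficients $a_i,b_i$, and let $\rho_0$ be the first sum in (8). Let $\tau$ count the tied pairs in $J$, and let $\tau_j$ count those containing $j$. Up to a constant, (8) equals
$$\Lambda=\rho_0+\sum_{j\in J}\phi(j)-\kappa\tau.$$
Suppose that $I_m$ is an FDI for some $m\ge m_0$.

*Step 1: $\kappa>0$.* If $\kappa\le0$, then $\Lambda$ is the sum of the functions $\rho_0/m+\phi(j)$ and $|\kappa|[j\approx j']$. All of them can be maximized at once, by tying all of $J$ in a best position. Each is therefore constant on the face. At least two of them are linearly independent, which is a contradiction.

*Step 2: few unfixed alternatives are tied.* Suppose that a bucket $B$ of a tight order contains $\nu\ge1$ members of $J$. Moving one of them immediately below $B$ cannot increase $\Lambda$, so
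$$\kappa(\nu-1)\le\sum_{i\in B\cap K}b_i\le\Delta|B\cap K|.$$
Call $j\in J$ *attached* if it is tied with a fixed alternative. For every group size, a tight order thus has at most $2k\Delta$ attached alternatives. The other members of $J$ are singletons.

*Step 3: the sign condition.* Suppose that $a_i>b_i$ and $a_{i'}<b_{i'}$, and that a tight order has $i'\succeq i$. Move $i$ to the top and $i'$ to the bottom. Each unattached $j$ was above $i$ or below $i'$, so it contributes a gain of at least 1. Each attached alternative contributes a loss of at most $2\Delta$, and so does each of the fewer than $2k$ affected fixed pairs. The net gain exceeds $m-2k\Delta-4k\Delta^2-4k\Delta\ge0$, which is impossible.

Hence $x_{ii'}=1$ and $x_{i'i}=0$ on the face, so it is not a facet. This proves the sign condition. After reversal, we may assume that $a_i\ge b_i$ for all $i$.

*Step 4: changing the group size.* An unattached $j$ has $\phi(j)=\sum_{i:\,j\succ i}(b_i-a_i)\le0$. Equality holds in a tight order, since $j$ could be moved to the bottom.

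A *transfer* deletes some unattached members of $J$, renames the rest, and appends singletons at the bottom. Applied to a tight order, it preserves $\Lambda$. By Step 2, transfers connect any two sizes that are at least $m_0$. So the maximum of $\Lambda$ is the same for all these sizes, and transfers between them preserve tightness. Any one specified member of $J$ can be kept in a transfer.

*Step 5: a criterion independent of $m$.* Call a function *symmetric* if it has the form $\rho+\sum_j\psi(j)+\lambda\tau$, with $\rho$ linear in the variables within $K$. Consider the following conditions.

- (C1) Some tight order has $\tau>0$.
- (C2) If $\psi(j)+\lambda\tau_j=0$ for all $j$ in all tight orders, then $\psi=0$ and $\lambda=0$.
- (C3) Every symmetric function that is constant on the tight orders is a multiple of $\Lambda$.

Transfers show that (C1) and (C2) do not depend on $m\ge m_0$. For (C3), take a symmetric function that is constant on the tight orders at one size. Moving an unattached $j$ to the bottom shows that $\psi(j)=0$. By transfer, this holds at every size. Transfers then preserve the value of the function, so it is constant at every size. Thus (C3) does not depend on $m\ge m_0$ either.

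The conditions are necessary for an FDI. This is immediate for (C3). For the other two, neither $[j\approx j']$ nor a nonzero $\psi(j)+\lambda\tau_j$ is a multiple of $\Lambda$, which involves every pair in $J$.

For sufficiency, let $\delta$ be constant on the tight orders. Swapping two singletons at the bottom shows that $x_{jj'}$ and $x_{j'j}$ have equal coefficients. Hence
$$\delta=\rho+\sum_j\psi_j(j)+\sum_{\{j,j'\}}\lambda_{jj'}[j\approx j'].$$
Fix $j_1\ne j_2$ in $J$. Given a tight order and $j\in J$, perform two transfers at the same size, keeping only $j$ and the attached members of $J$. Name $j$ as $j_1$ in one and as $j_2$ in the other. Give the other kept members the same names in both, chosen outside $\{j_1,j_2\}$. Subtracting the two values of $\delta$ gives
$$(\psi_{j_1}-\psi_{j_2})(j)+\sum_{l\in R}(\lambda_{j_1l}-\lambda_{j_2l})=0$$
for every $R\subseteq J\setminus\{j_1,j_2\}$ of size $\tau_j$.

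By (C1) and Step 2, we can take $0<\tau_j<m-2$. Varying $R$ then shows that the differences $\lambda_{j_1l}-\lambda_{j_2l}$ have a common value. By (C2), this value is zero and $\psi_{j_1}=\psi_{j_2}$. Thus $\delta$ is symmetric, and (C3) finishes the proof. $\square$

The sign condition explains why the class T2-0 of Escobedo and Yasmin fails for large $n$: its two values of $a_i-b_i$ are $1$ and $-1$.

### 5.2. Explicit Classes

For $k=2$ the criterion can be solved completely. By Theorem 4, we may scale and reverse (8) so that $\kappa=1$ and $r_i:=a_i-b_i\ge0$. The coefficients may now be rational. Put $\theta(y)=\max_{\nu\in\mathbb N}\big(\nu y-\binom\nu2\big)$.

**Theorem 5 (Two fixed alternatives).** *With this normalization and $K=\{1,2\}$, the inequality $I_m$ is an FDI for all large $m$ if and only if the $a_i$ and $b_i$ are integers satisfying*
$$b_1+b_2\ge0,\qquad\max(b_1,b_2)\ge1,\qquad r_1\le\max(b_2,0),\qquad r_2\le\max(b_1,0),$$
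*and*
$$\pi_{12}=\theta(b_1)+\theta(b_2-r_1)-\theta(b_1+b_2),\qquad\pi_{21}=\theta(b_2)+\theta(b_1-r_2)-\theta(b_1+b_2).$$

**Proof.** See Appendix A. $\square$

Up to reversal and relabeling, there are five ternary solutions. They are T1, T1 with an isolated alternative, T2-1, T2-3, and the 2-partition inequality with two fixed alternatives. The last belongs to a family studied by Doignon and Fiorini (2001). For $n\ge22$, this determines which of the digraphs left open by Escobedo and Yasmin define facets.

We turn to their conjectures. Let $K=S\cup\{z\}$, where $z\notin S$ and $|S|=\sigma\ge1$. Put
$$H=\sum_{i\in S,\,j\in J}(x_{ij}+x_{ji})-\sum_{i\ne i'\in S}x_{ii'}-\sum_{j\ne j'\in J}x_{jj'}.$$

**Theorem 6 (Any number of fixed alternatives).** *For all $\sigma\ge1$ and $m\ge2$, the following inequalities and their reversals are FDIs:*
$$H+\sum_{i\in S}x_{iz}-\sum_{j\in J}x_{jz}\le2\sigma-\binom{m-\sigma}2, \tag{9}$$
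$$H-\sum_{i\in S}x_{zi}+\sum_{j\in J}x_{zj}\le2\sigma+1-\binom{m-\sigma-1}2. \tag{10}$$

**Proof.** Put $\chi=1$ on $J$ and $\chi=-1$ on $S$. Put $\chi(z)=1$ for (9) and $\chi(z)=0$ for (10), and extend $\chi$ additively to sets. Expanding the brackets shows that the slack is
$$\sigma+\sum_{\{u,u'\}}\chi(u)\chi(u')[u\approx u']+\sum_{u\ne z}\chi(u)[u\succ z]=\sum_B\binom{\chi(B)+[B\succ z]}2\ge0.$$
Every strict order with $S$ above $z$ and $J$ below $z$ is tight. It stays tight if some $i\in S$ and $j\in J$ are removed and reinserted together anywhere, either as a new bucket or into an existing one.

Let $\sum\delta_{uu'}[u\succ u']$ be constant on the tight orders. Placing $\{i,j\}$ before, in, and after the bucket of another alternative $u$ gives
$$\delta_{iu}=-\delta_{ju},\qquad\delta_{ui}=-\delta_{uj}. \tag{11}$$
Hence $\delta_{uz}=\mu\chi(u)$ and $\delta_{zu}=\mu'\chi(u)$ for some constants $\mu,\mu'$. Comparing $i|z|j$ with $\{i,z,j\}$ gives $\delta_{ij}=\mu-\mu'$. By (11), $\delta_{ii'}=\delta_{j'j}=-\delta_{ij}$ and $\delta_{ji}=-\delta_{jj'}$. So $\mu$ and $\mu'$ determine every coefficient.

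For (9), merging $i|z$ preserves tightness and gives $\mu=0$. For (10), merging $z|j$ gives $\mu'=0$. In both cases the face has codimension one. $\square$

The case $\sigma=1$ recovers the classes T2-1 to T2-4. The case $\sigma=2$ gives, up to reversal and relabeling, all eight inequalities in Conjecture 1 of Escobedo and Yasmin (2020). Here we read their sums as their digraphs prescribe, with each variable counted once. Since (9) and (10) involve every pair of alternatives, they also establish Conjecture 2 of that paper for $2\le k\le n-2$. The case $k=1$ is T1.

## 6. Further Insights and Conjectures

With one unfixed group, the members with $m\le10k\Delta^2$ determine the behavior of the whole class, and no construction specific to the class is needed. With several groups, finding the integer roots of a symbolic determinant is an intrinsic part of the problem. Theorem 3 shows that any polynomial can play this role.

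Our reduction uses several parameters, and its groups share them. We do not know the complexity of the problem when every group size varies independently. We also leave two statements unproved.

**Conjecture 1.** For templates with one parameter and any number of groups, it is decidable whether all members are FDIs.

**Conjecture 2.** It is undecidable whether at least one member of a ternary template is an FDI.

Conjecture 2 would follow from a counterpart of Theorem 3 in which the facets occur exactly at the zeros of $Q$.

## Appendix A. Proof of Theorem 5

If one of the three weak orders on $K$ is missing from the tight orders, the face satisfies an equation in $x_{12}$ and $x_{21}$ alone and is not a facet. So all three must occur.

At the positions tied with a fixed alternative, $\phi$ is given by the following linear forms in $b_1,b_2,r_1,r_2$:

- $b_1-r_2$ and $b_2$, when $1\succ2$;
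- $b_2-r_1$ and $b_1$, when $2\succ1$;
- $b_1+b_2$, when $1\approx2$.

At the other positions it is given by $0$, $-r_1$, $-r_2$, or $-r_1-r_2$.

For large $m$, a tied position of value $y$ can independently receive any number $\nu$ of unfixed alternatives that maximizes $\nu y-\binom\nu2$. Equating the optimal values for the three orders on $K$ gives the formulas for $\pi_{12}$ and $\pi_{21}$. Assume that they hold. It remains to test (C1)–(C3).

The maximizer $\nu$ is unique unless $y\in\mathbb N$, in which case $y$ and $y+1$ are the maximizers. Call a position *free* if it is tied and has value in $\mathbb N$, or if it is untied and has value zero. For a given order on $K$, the occupancies of all other positions are forced. The occupancy of a free position above the bottom can be changed by one, by moving an alternative from the bottom.

In (C3) we may subtract a multiple of $\Lambda$ and assume that $\lambda=0$. Up to a constant, $\rho$ can take arbitrary values on the three orders of $K$. Hence $\psi$ extends to a symmetric function that is constant on the face exactly when it vanishes at all free positions, and the extension is unique. So (C3) says that the forms of the free positions have rank four.

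If $-r_1$ and $b_2-r_1$ are both free, then so is $b_2$, and likewise with the indices exchanged. The form $-r_1-r_2$ is free only when $-r_1$ and $-r_2$ are. Rank four is therefore equivalent to the following conditions:

- at least two of $b_1$, $b_2$, $b_1+b_2$ lie in $\mathbb N$;
- $r_1=0$ or $b_2-r_1\in\mathbb N$;
- $r_2=0$ or $b_1-r_2\in\mathbb N$.

These amount to integrality, $b_1+b_2\ge0$, and the stated bounds on $r_1$ and $r_2$. Given them, (C1) is equivalent to $\max(b_1,b_2)\ge1$.

Finally, these conditions imply (C2). At a tied position of integer value $y\ge1$, both $\tau_j=y-1$ and $\tau_j=y$ occur, which forces $\lambda=0$. Then $\psi$ vanishes at every free position, so $\psi=0$. $\square$

## References

Cohen, M., Falmagne, J.-C., 1990. Random utility representation of binary choice probabilities: a new class of necessary conditions. *Journal of Mathematical Psychology* 34, 88–94.

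Debus, S., Schabert, R., 2026. Hilbert's 17th problem for symmetric functions: undecidability and a counterexample. arXiv:2611.16690.

Deza, M.M., Laurent, M., 1997. *Geometry of Cuts and Metrics*. Springer.

Doignon, J.-P., Fiorini, S., 2001. Facets of the weak order polytope derived from the induced partition projection. *SIAM Journal on Discrete Mathematics* 15, 112–121.

Doignon, J.-P., Rexhep, S., 2016. Primary facets of order polytopes. *Journal of Mathematical Psychology* 75, 231–245.

Escobedo, A.R., Yasmin, R., 2020. Derivations of large classes of facet defining inequalities of the weak order polytope using ranking structures. arXiv:2008.03799.

Fiorini, S., Fishburn, P.C., 2004. Weak order polytopes. *Discrete Mathematics* 275, 111–127.

Grötschel, M., Jünger, M., Reinelt, G., 1985. Facets of the linear ordering polytope. *Mathematical Programming* 33, 43–60.

Grötschel, M., Wakabayashi, Y., 1990. Facets of the clique partitioning polytope. *Mathematical Programming* 47, 367–387.

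Hatami, H., Norine, S., 2011. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society* 24, 547–565.

Jones, J.P., 1982. Universal Diophantine equation. *Journal of Symbolic Logic* 47, 549–571.

Matiyasevich, Y.V., 1970. Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR* 191, 279–282.

Papadimitriou, C.H., Wolfe, D., 1988. The complexity of facets resolved. *Journal of Computer and System Sciences* 37, 2–13.

Regenwetter, M., Davis-Stober, C.P., 2012. Behavioral variability of choices versus structural inconsistency of preferences. *Psychological Review* 119, 408–416.

Valiant, L.G., 1979. Completeness classes in algebra. *Proceedings of the 11th ACM Symposium on Theory of Computing*, 249–261.
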